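\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bits}{\{0,1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Three Tokens Cost About $2^{m/5}$ Features\\
in Nonnegative Kernel Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
What is the exponential rate of the feature rank needed to compare two
candidates in kernel attention?  For Min-IP on three $m$-bit tokens,
Opazo placed the minimum rank of one nonnegative head between $2^{0.186m}$
and $2^m$ for large $m$.  We construct a head of rank $2^{u_3m+o(m)}$, where
$u_3\approx0.2007$ is explicit.  The exponent of the known lower bound can
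therefore be raised by less than $8\%$.  We prove that $u_3$ is exactly
optimal for heads with i.i.d.\ random features, and for all heads whose
denominator has subexponential condition number.  Every fixed length $n$ has
such a sharp exponent $u_n$.  For long contexts we determine the rank up to a
constant factor, with no restriction on the features: it is
$\Theta(2^m/m^{3/2})$ at every length $n\ge m^3+2$.
\end{abstract}

\section{Introduction}

Kernel attention replaces pairwise scores by a finite feature
factorization \citep{katharopoulos2020,choromanski2021}.  The number of
features determines both the size of the sequence summary and the
comparisons that a query can make through it.

\citet{opazo2026} measures this cost with \emph{Min-IP}, in which each
Boolean token must report its smallest inner product with a token of the
sequence.  One feature is enough for two tokens.  For three tokens, a
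nonnegative head with an affine readout needs $2^{(c_3-o(1))m}$ features,
where $c_3\approx0.1862$.  When the length tends to infinity it needs
$2^{m-o(m)}$.  The upper bound given at every length is $2^m$, and the
optimal three-token exponent is left open.

We show how much room these lower bounds leave.  At length three there is
very little: $2^{0.2007m}$ features suffice.  Each of our features is active
only on a thin Hamming shell.  Two separate effects limit how few of them we
can use.  One feature must not give too much weight to a distant pair of
tokens, and the many features shared by a distant pair must not add up to
too much noise.  Each effect alone costs exactly $c_3$.  They favor
different shells, and the best compromise costs $u_3\approx0.2007$.

The same two effects give a matching lower bound, which assumes nothing
about the shape of the features.  It applies to every head whose denominator
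survives small independent relative errors in the stored coordinates, and
to every distribution of i.i.d.\ features.  Only exponentially
ill-conditioned heads could have a smaller exponent.

Long contexts behave differently.  The rank stops growing before it reaches
$2^m$, and we find the level at which it stops.

\paragraph{Contributions.}
\begin{itemize}
  \item A head of rank $2^{(u_n+o(1))m}$ at each fixed length $n\ge3$.  This
  narrows the three-token exponent from $[0.186,1]$ to $[0.186,0.201]$.
  \item A lower bound with the same exponent $u_n>c_n$ for stable heads and
  for i.i.d.\ random features.
  \item The order $\Theta(2^m/m^{3/2})$ of the minimum rank at all lengths
  $n\ge m^3+2$, for unrestricted features.
\end{itemize}

\section{Task and architecture}
\label{sec:setup}

\subsection{Min-IP}

We use the task and the one-head model of \citet{opazo2026}.  An input is a
sequence $X=(x_1,\ldots,x_N)$ of tokens in $\bits^m$, with repetitions
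allowed.  Position $i$ has target
\[
 t_i(X)=\min_{1\le j\le N}\ip{x_i}{x_j}.
\]
The inner product of two tokens is their \emph{overlap}.  We identify a
token $x$ with its support, write $\bar x$ for its complement and $|x|$ for
its weight, and let $d(\cdot,\cdot)$ denote Hamming distance.

\subsection{Normalized nonnegative kernel attention}

A head of rank $r$ has feature maps $\phi_Q,\phi_K:\bits^m\to\mathbb R^r$
whose kernel $\alpha(x,z)=\ip{\phi_Q(x)}{\phi_K(z)}$ is nonnegative.  The
features themselves may be signed.  Its prediction is
\[
 \widehat t_i=b(x_i)+w(x_i)^\top
 \frac{\sum_j\alpha(x_i,x_j)v(x_j)}{\sum_j\alpha(x_i,x_j)},
\]
where the values $v$, weights $w$ and bias $b$ are arbitrary functions of one
token.  The head is \emph{correct at length $n$} if, at every position of
every input of that length, the denominator is positive and
$|\widehat t_i-t_i|<1/2$.  The least rank of a head correct at all lengths up
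to $n$ is $r^\star(m,n)$.  Our lower bounds use only the single length $n$.

\subsection{Stable and random features}

The denominator at position $i$ is the sum of the coordinates of
\[
 T=\phi_Q(x_i)\odot\sum_j\phi_K(x_j)\in\mathbb R^r,
\]
where $\odot$ is the coordinatewise product.  The \emph{condition number} of
the head at length $n$ is the least $\kappa\ge1$ such that
\begin{equation}
 \|T\|_2\le\kappa\sum_kT_k
 \label{eq:condition}
\end{equation}
at every position of every input of that length.  A family of heads is
\emph{stable} if $\kappa=2^{o(m)}$.

This is a weak numerical requirement.  Suppose the coordinates of the stored
key sum receive independent centered relative errors of standard deviation
$\sigma$.  The denominator then has relative standard deviation
$\sigma\|T\|_2/\sum_kT_k$.  A stable head is one that tolerates the noise
level of an $o(m)$-bit mantissa.  Nonnegative features always have $\kappa=1$.

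A head has \emph{i.i.d.\ features} if the $r$ pairs of coordinate functions
$(\phi_Q(\cdot)_k,\phi_K(\cdot)_k)$ are drawn independently from one
distribution.  The distribution is arbitrary and may depend on $m,n,r$.
Values and readout may be chosen after the draw.

\section{The three-token exponent}
\label{sec:fixed}

For $n\ge3$, let the integer $\Delta_n\ge2$ maximize
$[(n-2)(\Delta-1)]^{1/\Delta}$, and put
\[
 \mu_n=(n-2)(\Delta_n-1),\qquad \lambda_n=\mu_n^{1/\Delta_n}.
\]
Thus $\lambda_3=4^{1/5}$, and $\lambda_n=\sqrt{n-2}$ for $n\ge6$.
\citet{opazo2026} proves $r^\star(m,n)\ge2^{(c_n-o(1))m}$ with
$c_n=1-\log_2(1+1/\lambda_n)$.

For $\lambda>1$ and $0\le\tau\le1$, define
$I(\tau)=\frac{1+\tau}2\ln(1+\tau)+\frac{1-\tau}2\ln(1-\tau)$ and
\begin{equation}
 A(\tau)=I(\tau)+\frac{1-\tau}2\ln\lambda,\qquad
 B(\tau)=2I(\tau)+\ln\lambda-\tau\operatorname{arcosh}\lambda.
 \label{eq:AB}
\end{equation}
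Our exponent is
\[
 u_n=\frac{U(\lambda_n)}{\ln2},\qquad
 U(\lambda)=\min_{0\le\tau\le1}\max\{A(\tau),B(\tau)\}.
\]
In particular, $0.2006<u_3<0.2007$ (Appendix~\ref{app:exponent}).

\begin{theorem}[Construction]
\label{thm:upper}
Fix $n\ge3$ and $\delta>0$.  For all large $m$ there is a head with i.i.d.\
features and rank at most $2^{(u_n+\delta)m}$ that, with probability
$1-o(1)$, is correct at all lengths up to $n$ and has $\kappa=1$.  Its values
are $v(z)=z$.  In particular, for all large $m$,
\[
 r^\star(m,3)\le2^{0.2007m}.
\]
\end{theorem}

\begin{theorem}[Optimality]
\label{thm:lower}
Let $n\ge3$ and $m\ge4$.
\begin{enumerate}
 \item[(a)] A head that is correct at length $n$ and has condition number
 $\kappa$ satisfies
 \[
  r\ge\frac{2^{u_nm}}{16\mu_n^2\,\kappa^2m^3}.
 \]
 \item[(b)] A head with i.i.d.\ features that is correct at length $n$ with
 probability at least $0.95$ satisfies $r\ge2^{u_nm}/(512\mu_n^2m^3)$.
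\end{enumerate}
\end{theorem}

The minimum rank is therefore $2^{(u_n+o(1))m}$ for stable heads, and also
for i.i.d.\ features.  Part (b) allows biased features and kernels unrelated
to softmax.  By part (a), a three-token head attaining the exponent $c_3$
would need $\kappa\ge2^{0.007m}$ for large $m$.

\subsection{Why two obstructions appear}

Correctness forces the kernel to fall by a factor $\lambda=\lambda_n$ per
unit of overlap, on average.  Conversely, a slightly faster geometric decay
solves the task, once the query's weight on itself is made small.  After
complementing the query and rescaling, the goal is to approximate
$\lambda^{-d(y,z)/2}$ with small \emph{relative} error at every distance.

Here is an informal count.  Suppose each feature is active on a shell of
radius $(1-\tau)m/2$, which has density $e^{-I(\tau)m}$.  A token lies in
about $re^{-I(\tau)m}$ shells.  To make the diagonal equal to one, each
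shared feature must contribute about $h=e^{I(\tau)m}/r$.  Random signs
control the sum of these contributions, but not their individual sizes.

A shell contains pairs at distance $(1-\tau)m$, so we need
$h\le\lambda^{-(1-\tau)m/2}$.  This is the condition $r\ge e^{A(\tau)m}$.
Next, a pair sharing $k$ features receives noise of size $h\sqrt k$.
Keeping this below the kernel at every distance is the condition
$r\ge e^{B(\tau)m}$.  Both $A$ and $B$ have minimum value $c_n\ln2$, but at
different points.  The exponent $u_n$ is their value where they cross.

The construction must also reproduce the kernel away from the diagonal.
Each feature guesses the query and key on $o(m)$ sampled coordinates.  It
uses the guess to estimate their distance and adjusts its shell and signs to
that estimate (Appendices~\ref{app:feature} and~\ref{app:upper}).

For the lower bound, a stable head assigns to each token a probability
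distribution on features, and distant tokens rarely choose the same feature.
Two sharp inequalities on the cube turn this into an $\ell_q$ bound and an
$\ell_p$ bound on the features, with $p<1<q$.  They correspond to $A$ and
$B$.  Interpolating to $\ell_1$ gives $u_n$
(Appendices~\ref{app:domination}--\ref{app:lower}).

\subsection{Other fixed lengths}

For unrestricted heads, the exponent lies between $c_n$ and $u_n$.
Table~\ref{tab:exponents} lists some values.  As $n$ grows,
\begin{equation}
 c_n=1-\frac{\log_2e}{\sqrt n}+O(1/n),\qquad
 u_n=1-\frac{e/2}{\sqrt n}+O(1/n).
 \label{eq:large-n}
\end{equation}
So the exponent approaches one at the rate $\Theta(n^{-1/2})$, with a
leading constant between $1.359$ and $1.443$.

\begin{table}[ht]
 \centering
 \caption{Exponents at fixed lengths, rounded to three places.}
 \label{tab:exponents}
 \begin{tabular}{@{}lccccc@{}}
  \toprule
  Length $n$ & 3 & 4 & 6 & 18 & 102\\
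  \midrule
  Lower bound $c_n$ of \citet{opazo2026} & 0.186 & 0.295 & 0.415 & 0.678 & 0.862\\
  Upper bound $u_n$, sharp for stable heads & 0.201 & 0.313 & 0.434 & 0.692 & 0.870\\
  \bottomrule
 \end{tabular}
\end{table}

\section{Long contexts}
\label{sec:long}

When $n$ is large compared with $m$, lower overlaps must receive
overwhelmingly larger weights.  Even then, the full rank $2^m$ is not needed.

\begin{theorem}[Saturation]
\label{thm:long}
There is an absolute constant $C$ such that, for all $m$ and $n$,
\[
 r^\star(m,n)\le C\,\frac{2^m}{m^{3/2}}.
\]
For $m\ge4$ and $n\ge m^3+2$, every head correct at length $n$ has
$r\ge2^m/(3m^{3/2})$.
\end{theorem}

Neither bound assumes stability.  The factor $m^{3/2}$ has two sources.
Error below $1/2$ requires no preference between overlaps that differ by
one, so a covering code of radius one saves a factor $m$.  Also, one feature
with a large dynamic range can serve a whole chain of nested queries, which
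saves a factor $\sqrt m$.

We obtain these savings on two different blocks of coordinates and build one
kernel for each overlap threshold $k$.  On a third block we use a sparse set
that meets every subcube of a given dimension.  This makes the cost of
threshold $k$ decay geometrically, so summing over thresholds loses only a
constant (Appendix~\ref{app:long}).

\section{Related work}

The closest work is \citet{opazo2026}.  We take from it the model, the
three-input domination argument, and the pairing of codewords with their
complements.  Its rank bounds use the trace--Frobenius inequality; see also
\citet{alon2009}.  That inequality gives the lower half of
Theorem~\ref{thm:long} on a code of \citet{graham1980}.  A different argument
is needed to pass from $c_n$ to $u_n$.

Our random feature combines known ingredients.  Its signs are the Boolean
form of random Fourier features \citep{rahimi2007}.  Used alone, their
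standard variance bound gives the three-token exponent $0.4$.  Its
exponential factor is a Boolean form of the positive features of
\citet{choromanski2021}, and \citet{likhosherstov2022} interpolate between
the two kinds.  Selecting an estimator through a low-rank estimate of
similarity is the idea of hybrid random features \citep{choromanski2022}.
Truncation to shells is used in the study of exact common information
\citep{yutan2022}.

Recent lower bounds for softmax features concern other resources.
\citet{otsuka2026} find the minimax additive mean squared error of unbiased
features.  \citet{sui2026} bound the approximate rank of attention matrices
in terms of their geometry, with sharp rates in fixed dimension.
Theorem~\ref{thm:lower} concerns solving a task in growing dimension, with
any kernel.

The two cube inequalities have classical relatives.  One is a functional
analogue of the diameter theorem of \citet{kleitman1966}.  The other is a
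reverse hypercontractive inequality \citep{borell1982} in a range where the
extremizer is not constant.  The exponential optimality of Hamming spheres
in the corresponding problem for sets was conjectured by
\citet{ordentlich2020} and proved by Yu; see \citet{yutan2022}.  We give short
direct proofs of the forms we need.  The long-context construction uses the
subcube hitting sets of \citet{ellis2024}.

\section{Limitations and conclusion}

We have not determined the three-token exponent for unrestricted exact-real
heads.  It lies between $c_3$ and $u_3$, and we do not know whether
exponentially large cancellations in the denominator can lower it below
$u_3$.  All results concern one position-independent head with an affine
readout.  The bounds are asymptotic, and the long-context construction uses
weights of very large dynamic range.

Within these limits, the cost of comparison is now known at both ends.  A
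stable head needs about $2^{m/5}$ features to compare two candidates.  The
best head of any kind needs $\Theta(2^m/m^{3/2})$ features to compare
arbitrarily many.

\clearpage
\appendix

\section{Fixed-length bounds: complete proofs}

We first record the properties of the exponent, then prove
Theorem~\ref{thm:upper}, and then Theorem~\ref{thm:lower}.

\subsection{The exponent}
\label{app:exponent}

Fix $\lambda>1$, and put $S=\operatorname{arcosh}\lambda$ and
$\tau_0=(\lambda-1)/(\lambda+1)$.  The function $I$ is strictly convex,
$I'=\operatorname{artanh}$, and
\begin{equation}
 t\sigma-\ln\cosh t\le I(\sigma),
 \qquad\text{with equality when }\sigma=\tanh t.
 \label{eq:legendre}
\end{equation}
Hence $A$ is minimized at $\tanh(\frac12\ln\lambda)=\tau_0$, and $B$ is
minimized at $\tanh(S/2)=\sqrt{\tau_0}$.  By
Equation~\eqref{eq:legendre}, both minimum values equal
$\ln\frac{2\lambda}{\lambda+1}$.  Between these points $A$ increases and $B$
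decreases.  There is therefore a unique $\tau$ with
\begin{equation}
 \tau_0<\tau<\sqrt{\tau_0},\qquad A(\tau)=B(\tau)=U,
 \label{eq:crossing}
\end{equation}
where $U=U(\lambda)>\ln\frac{2\lambda}{\lambda+1}>0$.  From now on $\tau$
denotes this point.  In particular, $u_n>c_n$.  The function $U$ is
continuous in $\lambda$, as a minimum of a continuous function over a compact
set.

At every point of $[\tau_0,\sqrt{\tau_0}]$, the number $U$ lies between the
values of $A$ and $B$.  For $\lambda=4^{1/5}$, the point $0.277$ is in this
interval and gives $A/\ln2=0.20067\ldots$ and $B/\ln2=0.20064\ldots$.  This
proves the stated bounds on $u_3$.

For large $\lambda$, write $\tau=1-2a/\lambda$.
Equation~\eqref{eq:crossing} gives $a=\Theta(1)$.  Expanding in two ways,
\[
 U=A(\tau)=\ln2-\frac a\lambda\ln\frac ea+O(\lambda^{-2}),
\]
\[
 U=2A(\tau)-B(\tau)=\tau(S-\ln\lambda)
  =\Bigl(1-\frac{2a}\lambda\Bigr)\ln2+O(\lambda^{-2}).
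\]
So $a=e/4+O(1/\lambda)$, which gives Equation~\eqref{eq:large-n}.

\subsection{A feature with small relative range and variance}
\label{app:feature}

\begin{lemma}
\label{lem:feature}
Fix $\lambda>1$.  There are a number $M=e^{Um+O(m^{3/4})}$ and a random pair
of functions $f,g:\{\pm1\}^m\to\mathbb R$ such that, uniformly in $y$ and
$z$, the variable $Z=\lambda^{d(y,z)/2}f(y)g(z)$ satisfies
\[
 \E Z=1-o(1),\qquad |Z|\le M,\qquad \E Z^2\le M.
\]
\end{lemma}

\begin{proof}
Put $J=\lceil m^{3/4}\rceil$, $\epsilon=m^{-1/4}$, and
$\beta_0=\operatorname{arcosh}\sqrt\lambda$.  Draw independently and
uniformly a list of coordinates $\mathbf i\in[m]^J$, two guesses
$y',z'\in\{\pm1\}^J$, and a center $\omega\in\{\pm1\}^m$.

Let $\widehat\pi$ be the fraction of places where $y'$ and $z'$ agree.  Let
$\beta$ be the largest number in $[0,\beta_0]$ for which
\[
 \sigma:=\widehat\pi\tanh\beta\le\tau.
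\]
Thus $\sigma=\tau$ or $\beta=\beta_0$.  Draw $R\subseteq[m]$ by including each
coordinate independently with probability
$\frac12(1-\lambda^{-1/2}\cosh\beta)$.  Define
\[
 F(y)=\frac{e^{\beta\ip y\omega/2}}{(\cosh\beta)^{m/2}}\,
 \one\bigl[\,|\ip y\omega-\sigma m|\le2\epsilon m\,\bigr]\prod_{i\in R}y_i,
\]
\[
 f(y)=2^J\one[y_{\mathbf i}=y']F(y),\qquad
 g(z)=2^J\one[z_{\mathbf i}=z']F(z).
\]
Fix $y,z$, and write $d=d(y,z)$ and $\pi=1-d/m$.

\paragraph{The mean.}
Both guesses are right with probability $4^{-J}$, which cancels the
prefactor.  Given this event, $\widehat\pi$ is the average of $J$ independent
Bernoulli$(\pi)$ variables.  For fixed $\beta$,
\[
 \E_R\prod_{i\in R}y_iz_i=(\lambda^{-1/2}\cosh\beta)^d,
 \qquad
 \E_\omega e^{\beta\ip{y+z}\omega/2}=(\cosh\beta)^{m-d}.
\]
Without the two shell indicators, the mean of $Z$ would thus be exactly one.
With them, it is the probability that both indicators equal one when
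$\omega$ has the law proportional to $e^{\beta\ip{y+z}\omega/2}$.

Under that law the coordinates of $\omega$ are independent, and
$\ip y\omega$ and $\ip z\omega$ both have mean $\pi m\tanh\beta$.  If
$|\widehat\pi-\pi|\le\epsilon$, this mean is within $\epsilon m$ of
$\sigma m$.  Hoeffding's inequality gives
\[
 0\le1-\E Z\le2e^{-2\epsilon^2J}+4e^{-\epsilon^2m/2}=o(1).
\]

\paragraph{The range and the second moment.}
Condition on $\mathbf i,y',z'$, and put $L=\beta\sigma-\ln\cosh\beta$.  The
shell indicators give $|f(y)g(z)|\le e^{Lm+O(m^{3/4})}$.  This product
vanishes unless
\[
 \ip{y+z}\omega/2\ge(\sigma-2\epsilon)m.
\]
The left side is a sum of $m-d$ independent uniform signs.  So the event is
impossible unless $d\le(1-\sigma+2\epsilon)m$.  By the exponential Markov
inequality with parameter $S$, its probability is at most
$e^{-S(\sigma-2\epsilon)m}\lambda^{m-d}$.  Therefore
\begin{align*}
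 |Z|&\le\exp\Bigl(m\bigl[L+\tfrac{1-\sigma}2\ln\lambda\bigr]+O(m^{3/4})\Bigr),\\
 \E[Z^2\mid\mathbf i,y',z']
   &\le\exp\Bigl(m\bigl[2L+\ln\lambda-S\sigma\bigr]+O(m^{3/4})\Bigr).
\end{align*}
It remains to bound both brackets by $U$.  If $\sigma=\tau$, then
$L\le I(\tau)$ by Equation~\eqref{eq:legendre}, and they are at most
$A(\tau)$ and $B(\tau)$.  Otherwise $\beta=\beta_0$ and $0\le\sigma<\tau$.
With $\beta=\beta_0$ held fixed, both brackets are linear functions of
$\sigma$ that vanish at zero.  They are at most $U$ at $\sigma=\tau$, again by
Equation~\eqref{eq:legendre}.  Since $U>0$, they are at most $U$ in between.
\end{proof}

\subsection{From the feature to a correct head}
\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\lambda>\lambda_n$ with $U(\lambda)/\ln2<u_n+\delta$.  Put
$\zeta=(\lambda_n/\lambda)^2<1$ and $\eta=(1-\zeta)/3$.

\paragraph{The kernel.}
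For Boolean tokens, $d(\bar x,z)=2\ip xz+m-|x|-|z|$.  Take $f,g$ from
Lemma~\ref{lem:feature}, and independently give each token $x$ a uniform sign
$\xi(x)$.  Form the query and key functions
\begin{align*}
 \tilde f(x)&=\lambda^{(m-|x|)/2}f(2\bar x-\one)\bigl(1+\sqrt{1-\eta}\,\xi(x)\bigr),\\
 \tilde g(z)&=\lambda^{-|z|/2}g(2z-\one)\bigl(1-\sqrt{1-\eta}\,\xi(z)\bigr).
\end{align*}
Then $\tilde Z=\lambda^{\ip xz}\tilde f(x)\tilde g(z)$ has mean $1-o(1)$ when
$x\ne z$ and mean $\eta-o(1)$ when $x=z$.  Both $|\tilde Z|$ and
$\E\tilde Z^2$ are at most $M'=16M$.

Draw $r=\lceil m^2M'\rceil$ independent pairs, each scaled by $r^{-1/2}$.
This is at most $2^{(u_n+\delta)m}$ for large $m$.  For fixed $x,z$,
Bernstein's inequality shows that the average of the $r$ copies $\tilde Z_k$
is within $m^{-1/4}$ of its mean, except with probability
$2e^{-m^{3/2}/4}$.  The variables $(\tilde Z_k/M')^2$ lie in $[0,1]$ and have
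total mean at most $r/M'$.  By the Chernoff bound their sum is at most
$2r/M'$, except with probability $e^{-m^2/3}$.  A union bound over the $4^m$
pairs shows that, with probability $1-o(1)$, uniformly in $x$ and $z$,
\[
 \lambda^{\ip xz}\alpha(x,z)=
 \begin{cases}1+o(1),&x\ne z,\\ \eta+o(1),&x=z,\end{cases}
 \qquad
 \lambda^{\ip xz}\|\phi_Q(x)\odot\phi_K(z)\|_2\le\frac{\sqrt2}m.
\]
For large $m$ the kernel is positive and
$\|\phi_Q(x)\odot\phi_K(z)\|_2\le\alpha(x,z)$.  The triangle inequality then
gives $\kappa=1$.

\paragraph{The readout.}
Fix an input of length at most $n$ and a position with token $x$ and target
$t$.  Write $\alpha_j=\alpha(x,x_j)$ and $e_j=\ip x{x_j}-t\ge0$.  With
$v(z)=z$ and $w(x)=x$, the prediction before adding the bias is $t+\bar e$,
where
\[
 \bar e=\frac{\sum_j\alpha_je_j}{\sum_j\alpha_j}.
\]
If $t=|x|$, then $\bar e=0$.  Otherwise some minimizing token differs from
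$x$.  The definition of $\lambda_n$ gives
$(k-1)\lambda^{-k}\le\zeta/(n-2)$ for every integer $k\ge0$.  In
$\lambda^t\sum_j\alpha_j(e_j-1)$, that minimizer contributes $-1+o(1)$, the
query position contributes at most $\eta+o(1)$, and the remaining positions
contribute at most $\zeta+o(1)$ together.  The total is at most $-\eta$ for
large $m$.  Since $\lambda^t\sum_j\alpha_j\le2n$, we get
$0\le\bar e\le1-\eta/(2n)$.  The constant bias $-\frac12+\frac{\eta}{4n}$
makes the error strictly less than $1/2$.
\end{proof}

\subsection{Weight domination and the code}
\label{app:domination}

The following step is due to \citet{opazo2026}.  We include a proof.

\begin{lemma}
\label{lem:domination}
If a head is correct at length $n\ge3$ and
$\ip xz-\ip xy=\Delta\ge2$, then
\begin{equation}
 \alpha(x,y)>(n-2)(\Delta-1)\,\alpha(x,z).
 \label{eq:domination}
\end{equation}
\end{lemma}

\begin{proof}
Consider the query $x$ followed by $n-1$ further tokens: all equal to $y$
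(input $1$), all equal to $z$ (input $2$), or one $y$ and $n-2$ copies of $z$
(input $3$).  Absorb the readout into scalar values and subtract $\ip xy$
from them.  The shifted predictions are ratios $N_k/D_k$ with targets
$0,\Delta,0$.  Numerators and denominators are sums over tokens, so
\[
 (n-1)N_3=N_1+(n-2)N_2,\qquad (n-1)D_3=D_1+(n-2)D_2.
\]
Substituting $N_3<D_3/2$, $N_1>-D_1/2$ and $N_2>(\Delta-\frac12)D_2$ gives
$D_1>(n-2)(\Delta-1)D_2$.  Here $D_1=\alpha(x,x)+(n-1)\alpha(x,y)$, and
$D_2$ is the same with $z$ in place of $y$.  The factor $(n-2)(\Delta-1)$ is
at least one and $\alpha(x,x)\ge0$, so the self terms can be dropped.
\end{proof}

Every overlap from $0$ to $|x|$ occurs.  If $D=\ip xz\ge\Delta$, we can
therefore join $\bar x$ to $z$ by $\lfloor D/\Delta\rfloor$ steps, each
raising the overlap by at least $\Delta$.  If $2\le D<\Delta$, we use one
step.  For all $D,\Delta\ge2$, Equation~\eqref{eq:domination} thus implies
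\begin{equation}
 \alpha(x,\bar x)>[(n-2)(\Delta-1)]^{\lfloor D/\Delta\rfloor}\alpha(x,z).
 \label{eq:chain}
\end{equation}

Following \citet{graham1980}, sort the words $y$ of weight
$\lfloor m/2\rfloor$ by the residue of $\sum_jjy_j$ modulo $m$, and let $\cG$
be a largest class.  Exchanging a one and a zero changes the residue.  Hence
distinct $y,z\in\cG$ have $\ip{\bar y}z=d(y,z)/2\ge2$, and
\begin{equation}
 |\cG|\ge\frac1m\binom m{\lfloor m/2\rfloor}\ge\frac{2^m}{2m^{3/2}}.
 \label{eq:code}
\end{equation}

\subsection{Two inequalities on the cube}
\label{app:cube}

Keep $\lambda,S,\tau$ as in Appendix~\ref{app:exponent}, and define
$p,q,\theta$ by
\begin{equation}
 \tanh\frac{pS}2=\tau,\qquad
 \lambda^{-q}=\frac{1-\tau}{1+\tau},\qquad
 \frac{\sinh S}{\lambda+\theta}=\tau.
 \label{eq:parameters}
\end{equation}
The inequality $\tau>\tau_0$ gives $q>1$.  The inequality
$0<\tau<\tanh(S/2)=\sinh S/(\lambda+1)$ gives $0<p<1$ and $\theta>1$.  We
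write $\|f\|_p=(\sum_yf(y)^p)^{1/p}$, and likewise for $q$.

\begin{lemma}
\label{lem:cube}
For all $f,g:\bits^m\to[0,\infty)$,
\begin{align}
 \max_{y,z}f(y)g(z)\lambda^{d(y,z)}
  &\ge(1+\lambda^{-q})^{-2m/q}\,\|f\|_q\|g\|_q,
  \label{eq:max-ineq}\\
 \sum_{y,z}f(y)g(z)\theta^{d(y,z)}
  &\ge\left(\frac{2(\lambda+\theta)}{(2\cosh(pS/2))^{2/p}}\right)^{m}
     \|f\|_p\|g\|_p.
  \label{eq:sum-ineq}
\end{align}
\end{lemma}

\begin{proof}
It suffices to treat $m=1$.  For larger $m$, apply that case to the last
coordinate with all others fixed.  This replaces $f$ and $g$ by their norms
over the last coordinate, and induction applies to these new functions.  We
may assume that $f$ and $g$ are nonzero.

For Equation~\eqref{eq:max-ineq}, scale the maximum to one.  Put
$\rho=\lambda^{-q}$ and $a_{yz}=(f(y)g(z))^q$.  Then $a_{00},a_{11}\le1$ and
$a_{01},a_{10}\le\rho$.  Hence
\[
 a_{00}+a_{11}\le1+a_{00}a_{11}=1+a_{01}a_{10}\le1+\rho^2.
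\]
The four terms sum to at most $(1+\rho)^2$, as required.

For Equation~\eqref{eq:sum-ineq}, consider the ratio of the left side to
$\|f\|_p\|g\|_p$.  It is continuous, positive, and unchanged by scaling $f$
or $g$, so it attains its minimum.  A minimizer has no zero entry.  Raising a
zero entry to $\epsilon$ would increase the numerator by $O(\epsilon)$ and
the denominator by $\Omega(\epsilon^p)$.

So we can take $f=(e^a,e^{-a})$ and $g=(e^b,e^{-b})$.  With $P=a+b$ and
$Q=a-b$, the ratio is
\[
 \frac{2(\cosh P+\theta\cosh Q)}{[2(\cosh pP+\cosh pQ)]^{1/p}}.
\]
It is even in each variable.  If $|Q|>|P|$, exchanging them lowers it, because
$\theta>1$.  We may thus assume $P\ge Q\ge0$ at the minimum, where
\[
 \frac{\sinh P}{\cosh P+\theta\cosh Q}=\frac{\sinh pP}{\cosh pP+\cosh pQ},
 \qquad
 \frac{\theta\sinh Q}{\cosh P+\theta\cosh Q}=\frac{\sinh pQ}{\cosh pP+\cosh pQ}.
\]
Suppose $Q>0$.  Multiply these equations by $\coth P$ and $\coth Q$ and add.
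The left sides sum to one.  The right sides sum to less than one, since
$\coth t\,\sinh pt<\cosh pt$ for $t>0$.  So $Q=0$.

On the line $Q=0$, the logarithmic derivative of the ratio is
\[
 \frac{\sinh P}{\cosh P+\theta}-\tanh\frac{pP}2.
\]
For $P>0$ this has the sign of $\sinh((1-p/2)P)/\sinh(pP/2)-\theta$.  That
expression is strictly increasing in $P$, because $1-p/2>p/2$ and $t\coth t$
is increasing.  It vanishes at $P=S$ by Equation~\eqref{eq:parameters}.  The
minimum is therefore at $P=S$, where the ratio equals the stated constant.
\end{proof}

\subsection{Distributions that rarely collide}
\label{app:collision}

\begin{lemma}
\label{lem:collision}
Let $\cG\subseteq\bits^m$ and $C\ge1$.  Suppose each $y\in\cG$ has a
probability vector $(h_1(y),\ldots,h_r(y))$, and
\[
 \sum_kh_k(y)h_k(z)\le C\lambda^{-d(y,z)}\qquad(y,z\in\cG).
\]
Then $r\ge e^{Um}(|\cG|/2^m)^2/C$.
\end{lemma}

\begin{proof}
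Extend each $h_k$ by zero outside $\cG$.  Write $I=I(\tau)$ and $H=\ln2-I$.
Equations~\eqref{eq:legendre} and~\eqref{eq:parameters} give
\[
 \ln(1+\lambda^{-q})=H-\frac{1-\tau}2\,q\ln\lambda,\qquad
 \ln\Bigl(2\cosh\frac{pS}2\Bigr)=H+\frac{\tau pS}2.
\]
Each term $h_k(y)h_k(z)$ is at most $C\lambda^{-d(y,z)}$.  By
Equation~\eqref{eq:max-ineq} and $A(\tau)=U$,
\begin{equation}
 \|h_k\|_q\le\sqrt C\,(1+\lambda^{-q})^{m/q}
 =\sqrt C\,e^{m(H/q+I-U)}.
 \label{eq:q-bound}
\end{equation}
Next, multiply the hypothesis by $\theta^{d(y,z)}$ and sum over all pairs.
The right sides sum to $C[2(\lambda+\theta)/\lambda]^m$.  By
Equation~\eqref{eq:sum-ineq} and $B(\tau)=U$,
\begin{equation}
 \sum_k\|h_k\|_p^2\le C\left(\frac{(2\cosh(pS/2))^{2/p}}\lambda\right)^m
 =C\,e^{m(2H/p+2I-U)}.
 \label{eq:p-bound}
\end{equation}
Choose $s\in(0,1)$ with $s/p+(1-s)/q=1$.  H\"older's inequality gives
$\|h_k\|_1\le\|h_k\|_p^s\|h_k\|_q^{1-s}$.  A second application gives
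\[
 |\cG|=\sum_k\|h_k\|_1
 \le r^{1-s/2}\Bigl(\sum_k\|h_k\|_p^2\Bigr)^{s/2}\max_k\|h_k\|_q^{1-s}.
\]
Substitute Equations~\eqref{eq:q-bound} and~\eqref{eq:p-bound}.  Since
$H+I=\ln2$, the result is
\[
 \frac{|\cG|}{2^m\sqrt C}\le\bigl(re^{-Um}\bigr)^{1-s/2}.
\]
The left side is at most one and $1/(1-s/2)\le2$, which proves the lemma.
\end{proof}

\subsection{Stable heads and i.i.d.\ features}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call a collection of features \emph{admissible} if its kernel is nonnegative,
has positive denominators at length $n$, and satisfies
Equation~\eqref{eq:domination}.  The features of a correct head are
admissible.  We prove part (a) for every admissible collection.  Write
$\lambda=\lambda_n$ and $\mu=\mu_n$.

\paragraph{Part (a).}
Put $\nu(x,z)=\|\phi_Q(x)\odot\phi_K(z)\|_2$.  Equation~\eqref{eq:condition}
on the input $(x,\ldots,x)$ gives $\nu(x,x)\le\kappa\alpha(x,x)$.  On
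$(x,z,\ldots,z)$, together with the triangle inequality, it then gives
\[
 \nu(x,z)\le\kappa\bigl(\alpha(x,x)+\alpha(x,z)\bigr).
\]
Let $y,z$ belong to the code $\cG$ of Equation~\eqref{eq:code}, and take
$x=\bar y$.  Equation~\eqref{eq:chain} shows that $\alpha(\bar y,y)>0$.  With
$\Delta=\Delta_n$, it also shows that $\alpha(\bar y,z)$ and
$\alpha(\bar y,\bar y)$ are both at most
$\mu\lambda^{-d(y,z)/2}\alpha(\bar y,y)$.  For the first bound the case $z=y$
is trivial.  For the second we use $|\bar y|\ge\max\{2,d(y,z)/2\}$.  Thus the
vectors
\[
 V(y,z)=\frac{\phi_Q(\bar y)\odot\phi_K(z)}{\alpha(\bar y,y)}
\]
satisfy
\[
 \sum_kV_k(y,y)=1,\qquad \|V(y,z)\|_2\le2\kappa\mu\lambda^{-d(y,z)/2}.
\]
Let $h_k(y)=|V_k(y,y)|/\|V(y,y)\|_1$.  The divisor is at least one, and
$V_k(y,y)V_k(z,z)=V_k(y,z)V_k(z,y)$.  By Cauchy--Schwarz,
\[
 \sum_kh_k(y)h_k(z)\le\|V(y,z)\|_2\|V(z,y)\|_2
 \le4\kappa^2\mu^2\lambda^{-d(y,z)}.
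\]
Lemma~\ref{lem:collision} and Equation~\eqref{eq:code} prove part (a).

\paragraph{Part (b).}
Draw $2r$ features from the given distribution and split them uniformly into
two halves.  Both halves are admissible with probability at least $0.9$.  Fix
the $2r$ features so that this holds for at least $90\%$ of the splits.  The
whole collection is admissible, because the defining conditions are preserved
by adding kernels.  We show that it has $\kappa\le4$.  Part (a) applied to
these $2r$ features then finishes the proof.

Fix an input and a position, with denominator terms $T\in\mathbb R^{2r}$.
Let $D=\sum_kT_k$ and $W=\sum_k(T_k-D/2r)^2$.  Let $Y$ be the difference of
the sums of $T$ over the two halves of a random split.  When both halves are
admissible, both sums are positive, so $|Y|<D$.

A direct computation gives $\E Y^2=\frac{2r}{2r-1}W\ge W$.  Generate the split
by pairing the coordinates at random and then separating each pair at random.
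Given the pairing, $Y=\sum_j\pm\delta_j$ with independent signs, and
$\sum_j\delta_j^2\le2W$.  Hence
\[
 \E Y^4\le3\,\E\Bigl(\sum_j\delta_j^2\Bigr)^2\le6W\,\E Y^2\le6(\E Y^2)^2.
\]
By the Paley--Zygmund inequality, $Y^2\ge W/9$ with probability at least
$(8/9)^2/6>0.1$.  Some split has both this property and $|Y|<D$.  Therefore
$W\le9D^2$, and $\|T\|_2^2=W+D^2/(2r)\le10D^2$.
\end{proof}

\section{Long contexts: complete proofs}
\label{app:long}

We may assume $m\ge4$.  For smaller $m$, the rank-$2^m$ construction of
\citet{opazo2026} gives the upper bound.

\subsection{Threshold kernels}

We use three known facts about the cube $\bits^\ell$.
\begin{enumerate}
 \item[(F1)] Some set of at most $2^{\ell+1}/(\ell+1)$ points is within
 distance one of every point.  Take a Hamming code on the largest possible
 number $2^s-1$ of coordinates and leave the others free.
 \item[(F2)] There is an absolute constant $c<1$ such that, for all
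 $0\le j\le\ell$, some set of at most $c^j2^\ell$ points meets every
 $j$-dimensional subcube.  This is Theorem~7 of \citet{ellis2024}.  They
 bound the limit of the minimum density as $\ell\to\infty$ and note that this
 density is nondecreasing in $\ell$.  For $j=0$, take the whole cube.
 \item[(F3)] The cube can be partitioned into
 $\binom\ell{\lfloor\ell/2\rfloor}=O(2^\ell/\sqrt\ell)$ chains under
 inclusion, by the theorems of Sperner and Dilworth.
\end{enumerate}

\begin{lemma}
\label{lem:threshold}
For $0\le k\le m$ and $\epsilon>0$, there is a kernel $M_k$ with nonnegative
features such that
\[
 M_k(x,z)\ge1\ \text{ if }\ip xz\le k,\qquad
 M_k(x,z)\le\epsilon\ \text{ if }\ip xz\ge k+2.
\]
The number of features is $O\bigl((k+2)^4c^{k/3}\,2^m/m^{3/2}\bigr)$, with an
absolute implied constant.
\end{lemma}

\begin{proof}
We first build three kernels on a block of $\ell$ coordinates, for a
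threshold $0\le j\le\ell$.  For $x,z,\omega$ on this block, put
\[
 t=|x\cap z|,\qquad
 \delta_\omega=|x\cap\omega|+|z\setminus\omega|.
\]
Each coordinate contributes zero or one to $\delta_\omega$.  We always have
$\delta_\omega\ge t$, with equality at $\omega=z$.  The kernel
$\one[\delta_\omega\le j]$ has $j+1$ nonnegative features, one for each value
of $|x\cap\omega|$ from $0$ to $j$.

\emph{The covering kernel.}  Sum $\one[\delta_\omega\le j+1]$ over the set in
(F1).  Some $\omega$ in that set has $\delta_\omega\le t+1$.  The sum is thus
at least one if $t\le j$, and it is zero if $t\ge j+2$.  It uses
$O((j+2)2^\ell/\ell)$ features.

\emph{The subcube kernel.}  Sum $\one[\delta_\omega\le j]$ over the set in
(F2).  This is zero if $t\ge j+1$.  If $t\le j$, choose $j$ coordinates that
include $x\cap z$.  Some $\omega$ in the set agrees with $z$ outside them.
Only these coordinates can contribute to $\delta_\omega$, so the sum is at
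least one.  It uses at most $(j+1)c^j2^\ell$ features.

\emph{The chain kernel.}  Let $0<\epsilon'<1$.  Use one feature for each
chain $C_1\subset\cdots\subset C_s$ in (F3).  Let $\iota(z)$ be the least $i$
with $|z\setminus C_i|\le j$, or $s+1$ if there is none.  The key feature is
$(\epsilon')^{\iota(z)}$.  The query feature is $(\epsilon')^{-i}$ if
$\bar x=C_i$, and zero if $\bar x$ is not on the chain.  When $\bar x=C_i$,
we have $t=|z\setminus C_i|$, so $t\le j$ exactly when $\iota(z)\le i$.  The
kernel is thus at least one if $t\le j$, and at most $\epsilon'$ otherwise.
It uses $O(2^\ell/\sqrt\ell)$ features.

Now split $[m]$ into three blocks whose sizes $\ell_1,\ell_2,\ell_3$ differ by
at most one.  Consider each triple with $0\le k_i\le\ell_i$ and
$k_1+k_2+k_3=k$.  Use threshold $k_i$ on block $i$.  Put the subcube kernel on
a block with the largest $k_i$, which is at least $k/3$.  Put the other two
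kernels on the other two blocks, and multiply the three.  Feature counts
multiply, so the product has $O((k+2)^2c^{k/3}2^m/m^{3/2})$ features.  Let
$M_k$ be the sum of these products over the at most $(k+1)^2$ triples.

If $\ip xz\le k$, some triple bounds all three block overlaps, and its product
is at least one.  Suppose $\ip xz\ge k+2$.  For any triple whose covering and
subcube kernels are both nonzero, those two blocks exceed their thresholds by
at most one in total.  The chain block must then exceed its threshold.  Every
product is thus at most $2^m\epsilon'$.  Taking $\epsilon'$ small proves the
lemma.
\end{proof}

\subsection{The two bounds}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
We combine the threshold kernels, and then bound the rank on the code $\cG$.

\paragraph{Upper bound.}
Put $\Lambda=nm$.  For $k=m+1,m,\ldots,0$, we construct a positive kernel
$\alpha_k$ such that
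\begin{equation}
 \alpha_k(x,y)>\Lambda\,\alpha_k(x,z)
 \quad\text{whenever}\quad k\le\ip xy\le\ip xz-2.
 \label{eq:invariant}
\end{equation}
Start with $\alpha_{m+1}=1$.  Given $\alpha_{k+1}$, choose
$s>\Lambda(1+\max\alpha_{k+1})$ and set $\alpha_k=\alpha_{k+1}+sM_k$.  If the
$\epsilon$ of Lemma~\ref{lem:threshold} satisfies $s\epsilon\le1$, then
Equation~\eqref{eq:invariant} holds when $\ip xy=k$.  In the finitely many
earlier inequalities, the left side does not decrease and the right side
increases by at most $\Lambda s\epsilon$.  They remain strict if $\epsilon$
is small enough.

The kernel $\alpha=\alpha_0$ has $O(2^m/m^{3/2})$ features, since
$\sum_k(k+2)^4c^{k/3}$ converges.  Use $v(z)=z$ and $w(x)=x$, and define
$e_j$ and $\bar e$ as in Appendix~\ref{app:upper}.  Let $y$ be a minimizing
token.  Only positions with $e_j\ge2$ contribute positively to the following
sum, so Equation~\eqref{eq:invariant} gives
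\[
 \sum_j\alpha(x,x_j)(e_j-1)
 \le-\alpha(x,y)+(n-1)m\,\frac{\alpha(x,y)}\Lambda<0.
\]
Thus $0\le\bar e<1$.  There are finitely many inputs of length at most $n$,
so a constant bias slightly above $-1/2$ makes the head correct on all of
them.

\paragraph{Lower bound.}
For $y,z\in\cG$, put $N_{yz}=\alpha(\bar y,z)/\alpha(\bar y,y)$.  This matrix
has unit diagonal and rank at most $r$.  If $d(y,z)=2D>0$, then $D\ge2$, and
Equation~\eqref{eq:chain} with $\Delta=2$ gives
\[
 0\le N_{yz}\le(n-2)^{-\lfloor D/2\rfloor}
 \le m^{-3\lfloor D/2\rfloor}\le m^{-D}.
\]
At most
$\binom{\lfloor m/2\rfloor}D\binom{\lceil m/2\rceil}D\le(m^2/4)^D$
codewords lie at distance $2D$ from $y$.  Each row therefore has squared norm
at most $1+\sum_{D\ge2}4^{-D}=13/12$.  The trace of a matrix is at most the
sum of its singular values, so Cauchy--Schwarz and Equation~\eqref{eq:code}
give
\[
 r\ge\frac{(\operatorname{tr}N)^2}{\|N\|_F^2}
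 \ge\frac{12}{13}|\cG|\ge\frac{2^m}{3m^{3/2}}.\qedhere
\]
\end{proof}

\end{document}
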